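# An Order Barrier for Variationally Mimetic Operator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A variationally mimetic operator network (VarMiON) approximates the solution of an elliptic partial differential equation (PDE) using a learned $p\times p$ matrix $D(\theta)$ in place of an inverse stiffness matrix. An actual stiffness matrix is linear in the conductivity $\theta$. This work determines what is lost when $D(\theta)^{-1}$ is required to be affine in $\theta$, or more generally a polynomial of degree $m$. For $s$-Hölder conductivities in dimension $d$, the smallest worst-case $L^2$ error is of exact order $p^{-\min\{(m+1)s,\,1+s\}/d}$, against $p^{-(1+s)/d}$ for an unconstrained network. Thus no learned affine stiffness matrix improves on the order of a standard Galerkin method, and degree $\lceil 1/s\rceil$ is necessary and sufficient for the optimal order. The lower bound holds for every nonzero continuous source, and assumes no locality, symmetry, stability or bound on the weights. It rests on a new result in real algebraic geometry: $o(N)$ equations of degree $m$ cannot determine the power sum $\sum_i y_i^{m+1}$ on $[-1,1]^N$, even to within $o(N)$.

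## 1 Introduction

Operator networks approximate the map from the data of a PDE to its solution. In the architecture of Chen and Chen [4] and in the DeepONet [10], a trunk network supplies basis functions and a branch network supplies their coefficients. The approximation theory of such surrogates is developed in [9, 18].

The VarMiON of Patel, Ray, Abdelmalik, Hughes and Oberai [16] takes its structure from the Galerkin method. A linear branch forms a load vector, and a nonlinear branch forms a matrix $D(\theta)$ that acts on it. Those authors relate $D(\theta)$ to the inverse stiffness matrix of the solver that generated the training data. Neural Green's operators [12] have a similar form, and one variant is trained to invert a Galerkin matrix. It is observed in [12] that this variant aims at the Galerkin solution, whereas training on solutions can aim at the best approximation. Operator inference [17] follows the discretization more closely still, by fitting the matrices of a reduced system of equations.

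For rough conductivities these choices matter. Standard finite elements can converge arbitrarily slowly when $\theta$ is only bounded [2]. When $\theta$ is $s$-Hölder, they converge in $L^2$ with every order below $2s$ in the mesh size [3]. Spaces adapted to $\theta$ do much better [13], and the variational multiscale method [5] and its localized versions [6, 11] exploit this. Their coarse matrices depend nonlinearly on $\theta$, and that dependence has itself been learned by networks [7]. These works show that particular nonlinear constructions suffice. We know of no result on how much nonlinearity is necessary.

We therefore ask how accurate a VarMiON can be if $D(\theta)=K(\theta)^{-1}$, where $K$ is a polynomial of degree $m$ in $\theta$ and everything else is learned freely. The usual width arguments do not answer this, since they see only the span of the trunk. Our results for $0<s\le1$ are as follows.

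1. The best error with latent dimension $p$ is of exact order
$$p^{-\min\{(m+1)s,\,1+s\}/d}.$$
Each additional degree gains one factor $p^{-s/d}$, until the unconstrained order $p^{-(1+s)/d}$ is reached.
2. The lower bound $p^{-(m+1)s/d}$ applies to every system of $p$ algebraic equations in $p$ unknowns that has degree $m$ in $\theta$ and bounded degree in the unknowns, followed by an arbitrary decoder. For conductivities that are only bounded, no fixed degree gives uniform convergence.
3. The matching upper bound is attained by an explicit linear system.

The upper bounds for $m=1$ and for the unconstrained network are classical in substance. The lower bound in terms of the degree and the matching construction for $m\ge2$ appear to be new.

The algebraic part of the proof has an exact antecedent. Writing $\sum_{i\le N}y_i^{m+1}$ as a sum of products of forms of lower degree requires at least $N/2$ products, by a singular locus argument (see [1, 8]). That argument concerns polynomial identities and does not cover approximation on a real cube. We combine Vitushkin's method of counting grid cells (see [21]) with the idea of the Hilbert–Szemerédi cube lemma [20]. The projection formulation and the dilute inclusions used below come from the theory of composites [15].

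Section 2 introduces the PDE and Section 3 the networks. Section 4 proves the upper and lower bounds and combines them in Theorem 4.10. Section 5 treats other nonlinear schemes, and Section 6 concludes.

## 2 PDE model and discretization

We consider the heat conduction problem of [16] with zero boundary flux, in any dimension $d\ge1$. Let $\Omega=(0,1)^d$, and let $H^1_g$ consist of the functions in $H^1(\Omega)$ that vanish on the faces $x_d=0$ and $x_d=1$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and also use $\|\cdot\|$ for the induced operator norm. For $f\in L^2(\Omega)$, the solution $u=G_\theta f\in H^1_g$ satisfies
$$(\theta\nabla u,\nabla w)=(f,w)\qquad\forall\,w\in H^1_g.\tag{2.1}$$
The conductivity ranges over
$$\mathcal T=\{\theta\in C(\overline\Omega):\ \theta_-\le\theta\le\theta_+,\ \ |\theta(x)-\theta(x')|\le C_{\mathcal T}|x-x'|^s\},$$
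where $0<\theta_-<1<\theta_+$ and $C_{\mathcal T}>0$. Unless stated otherwise, $0<s\le1$.

The Galerkin method with basis $\tau=(\tau_1,\dots,\tau_p)^\top$ returns
$$\tau^\top K(\theta)^{-1}Af,\qquad K_{ij}(\theta)=(\theta\nabla\tau_j,\nabla\tau_i),\qquad (Af)_i=(f,\tau_i).\tag{2.2}$$
In particular, $K$ is linear in $\theta$.

## 3 Networks with a polynomial stiffness matrix

A VarMiON of latent dimension $p$ is a map
$$\widehat G_\theta f=\tau^\top D(\theta)Af,\tag{3.1}$$
with trunk $\tau\in L^2(\Omega)^p$, linear branch $A:L^2(\Omega)\to\mathbb R^p$, and nonlinear branch $D:\mathcal T\to\mathbb R^{p\times p}$.

A function of $\theta\in C(\overline\Omega)$ is a *polynomial of degree at most $m$* if its restriction to every finite-dimensional affine subspace is one. Examples are products of $m$ sensor values and $m$-fold integrals of $\theta$ against arbitrary kernels.

**Definition 3.1.** The network (3.1) *has degree $m\ge1$* if $D(\theta)=K(\theta)^{-1}$, where the entries of $K$ are polynomials of degree at most $m$ and $K(\theta)$ is invertible for every $\theta\in\mathcal T$.

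The smallest error of such networks is
$$\mathcal E_m(p)=\inf_{\tau,A,K}\ \sup_{\theta\in\mathcal T}\|G_\theta-\widehat G_\theta\|.$$
We write $\mathcal E_\infty(p)$ for the corresponding infimum with arbitrary $D$.

**Remark 3.2.** In [16] the inputs are read at finitely many sensors, and $\tau$ and $D$ are neural networks. Our lower bounds use a single continuous source, so they cover that setting. Conversely, for sources in a compact subset of $C(\overline\Omega)$, the constructions below can be approximated arbitrarily well in that setting, by interpolation at enough sensors and universal approximation [4].

## 4 Error analysis

We first prove the upper bounds (Sections 4.1 and 4.2). We then establish the algebraic result (Sections 4.3 and 4.4) and transfer it to the PDE (Section 4.5). Constants in $\lesssim$ and $\asymp$ may depend on $d$, $m$ and the parameters of $\mathcal T$, but never on $p$ or $\theta$.

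### 4.1 The unconstrained branch

Extend $\theta$ evenly in each variable to the torus $\mathbb T=(\mathbb R/2\mathbb Z)^d$. Extend $f$ and $u$ oddly in $x_d$ and evenly in the other variables. This preserves the Hölder bound and turns (2.1) into the periodic problem for functions of mean zero. In Sections 4.1 and 4.2 we work on $\mathbb T$, and restrict the output to $\Omega$ at the end.

For $h=1/n$ with $n\in\mathbb N$, let $\Pi$ be the projection onto the Fourier modes $\xi\in\pi\mathbb Z^d$ with $|\xi|_\infty\le\pi/h$.

**Lemma 4.1.** *We have $\|G_\theta-\Pi G_\theta\Pi\|\lesssim h^{1+s}$. Consequently $\mathcal E_\infty(p)\lesssim p^{-(1+s)/d}$.*

*Proof.* Let a subscript $a$ denote translation by $a$, where $|a|\le1$. Then
$$-\nabla\cdot\big(\theta_a\nabla(u_a-u)\big)=f_a-f+\nabla\cdot\big((\theta_a-\theta)\nabla u\big).$$
Since $\|f_a-f\|_{H^{-1}}\le|a|\|f\|$, the energy estimate gives $\|\nabla(u_a-u)\|\lesssim|a|^s\|f\|$. Square this, average over $a\in[0,h]e_i$ for each $i$, and apply Parseval's identity. The result is $\|(1-\Pi)\nabla u\|\lesssim h^s\|f\|$, and hence $\|(1-\Pi)G_\theta\|\lesssim h^{1+s}$.

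Since $G_\theta$ is self-adjoint, $G_\theta(1-\Pi)$ obeys the same bound. Finally, $\Pi G_\theta\Pi$ has the form (3.1) with $p\le(2n+1)^d$. ∎

### 4.2 A branch of degree $m$

We eliminate the fine scales by expanding about a local value of $\theta$. This requires a local fine-scale operator. It also requires divisions by values of $\theta$, which we carry out with auxiliary unknowns.

**Theorem 4.2.** *For every $m\ge1$, we have $\mathcal E_m(p)\lesssim p^{-(m+1)s/d}+p^{-(1+s)/d}$.*

*Proof.* **A local projection.** We work in $\mathcal H=L^2(\mathbb T;\mathbb R^{d+1})$ and identify $\nabla u$ with $(\nabla u,0)$. Let $P$ be the orthogonal projection onto gradients, and let $\mathcal H_h=\Pi\mathcal H$.

Fix an even real function $\chi\in C_c^\infty((-\pi,\pi)^d)$ with $\chi(0)=1$. Let $\varpi(\xi)$ be the orthogonal projection of $\mathbb C^{d+1}$ onto the nonzero vector $(i\xi,\chi(\xi))$, and let $\widetilde P$ be the Fourier multiplier with symbol $\varpi(h\xi)$. Then $\widetilde P$ is a real orthogonal projection, and $P-\widetilde P$ has range in $\mathcal H_h$.

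The symbol $\varpi$ is smooth and satisfies $|\partial^\beta\varpi(\xi)|\le C_\beta(1+|\xi|)^{-|\beta|}$. For such symbols the kernel on $\mathbb R^d$ is bounded by $C_l|x|^{-d-l}$ for every $l\ge0$ [19, Ch. VI, §4]. After rescaling and periodization, the commutator $B=\theta\widetilde P-\widetilde P\theta$ therefore satisfies
$$|BF(x)|\le C_l\int_{\mathbb T}|x-x'|^{s-d}\,(1+|x-x'|/h)^{-l}\,|F(x')|\,dx'.\tag{4.1}$$
There is no contribution from the diagonal: (4.1) holds uniformly for the symbols $\varpi(\xi)\chi(\varepsilon\xi)$, whose kernels are smooth, and we may let $\varepsilon\to0$.

Define
$$L=1-P+P\theta,\qquad\widetilde L=1-\widetilde P+\widetilde P\theta.$$
Each is block triangular with coercive diagonal blocks, so $L^{\pm1}$ and $\widetilde L^{\pm1}$ are uniformly bounded. The difference $L-\widetilde L=(P-\widetilde P)(\theta-1)$ has range in $\mathcal H_h$. Thus $L\widetilde L^{-1}$ and its inverse both map $\mathcal H_h$ into itself. The PDE with source $\Pi f$ reads
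$$Lg=v,\qquad g=\nabla G_\theta\Pi f,\qquad v=\nabla G_1\Pi f\in\mathcal H_h.\tag{4.2}$$

**Local expansion.** For a constant $t\in[\theta_-,\theta_+]$, set
$$E_k(t)=\big(-t^{-1}\widetilde P(\theta-t)\big)^k\,\big(1-\widetilde P+t^{-1}\widetilde P\big).$$
Writing $\widetilde L=(1-\widetilde P+t\widetilde P)+\widetilde P(\theta-t)$ and telescoping gives
$$\widetilde L\sum_{k=0}^mE_k(t)=1+\widetilde P(\theta-t)E_m(t).\tag{4.3}$$

Let $x_j$ be the $(4n)^d$ nodes of the grid of spacing $h/2$, and put $t_j=\theta(x_j)$. Choose an even real $\vartheta\in C_c^\infty((-3\pi,3\pi)^d)$ equal to one on $[-\pi,\pi]^d$, and set
$$\omega_j(x)=(4n)^{-d}\sum_\xi\vartheta(h\xi)e^{i\xi\cdot(x-x_j)}.$$
By discrete orthogonality, every $w\in\mathcal H_h$ satisfies
$$w=\sum_j\omega_jw_j,\qquad\|w\|^2=(h/2)^d\sum_j|w_j|^2,\qquad w_j=w(x_j).\tag{4.4}$$

We claim that for every $l$ and $0\le k\le m$,
$$|E_k(t_j)\omega_jw_j|(x)\le C_l\,h^{ks}\,(1+|x-x_j|/h)^{-l}\,|w_j|.\tag{4.5}$$
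For $k=0$ this follows from Poisson summation, applied to the smooth compactly supported symbols $\vartheta$ and $\varpi\vartheta$. For the inductive step, write
$$E_{k+1}(t)=-t^{-1}\big((\theta-t)\widetilde P-B\big)E_k(t).$$
Here $\widetilde PE_k=E_k$ for $k\ge1$, and $\widetilde PE_0=t^{-1}\widetilde P$. Multiplication by $\theta-t_j$ gains a factor $h^s$ and costs at most one power of decay. By (4.1), $B$ also gains $h^s$ and preserves the decay. This proves (4.5).

Now define operators from $\mathcal H_h$ to $\mathcal H$ by
$$Ew=\sum_j\sum_{k=0}^mE_k(t_j)\omega_jw_j,\qquad Zw=\sum_j(\theta-t_j)E_m(t_j)\omega_jw_j,\qquad F=\theta E-Z.$$
By (4.4), (4.5) and the Cauchy–Schwarz inequality, $\|Z\|\lesssim h^{(m+1)s}$. By (4.3), $\widetilde LE=1+\widetilde PZ$. Hence, on $\mathcal H_h$,
$$\|E-\widetilde L^{-1}\|+\|F-\theta\widetilde L^{-1}\|\lesssim h^{(m+1)s}.\tag{4.6}$$

**The scheme.** Find $w\in\mathcal H_h$ and a function $\widehat u=\Pi\widehat u$ of mean zero such that
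$$\Pi\big((1-P)Ew+PFw\big)=v,\qquad\nabla\widehat u=\Pi PEw.\tag{4.7}$$
By (4.6), the first operator differs from $L\widetilde L^{-1}|_{\mathcal H_h}$ by $O(h^{(m+1)s})$. For small $h$ it is therefore invertible, and $\|w-\widetilde Lg\|\lesssim h^{(m+1)s}\|f\|$ by (4.2). The same bound follows for $\|Ew-g\|$, and then for $\|\widehat u-\Pi G_\theta\Pi f\|$. Lemma 4.1 now gives
$$\|\widehat u-G_\theta f\|\lesssim\big(h^{(m+1)s}+h^{1+s}\big)\|f\|.$$

**The degree.** Introduce unknowns $w_{j,k}\in\mathbb R^{d+1}$ for $-1\le k\le m+1$, with equations
$$w_{j,0}=w(x_j),\qquad t_jw_{j,k+1}=w_{j,k}\quad(-1\le k\le m).\tag{4.8}$$
These are affine in $\theta$, and they force $w_{j,k}=t_j^{-k}w_j$. Observe that
$$Fw=\sum_j\Big(\sum_{k=0}^mt_jE_k(t_j)+\sum_{k=0}^{m-1}(\theta-t_j)E_k(t_j)\Big)\omega_jw_j.$$
Thus every term of $Ew$ and $Fw$ is linear in one $w_{j,k}$ and contains at most $m$ factors $\theta-\theta(x_j)$.

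Consequently (4.7) and (4.8) form an invertible square system $K(\theta)U=Af$ of degree at most $m$, with $O(h^{-d})$ unknowns. The output $\widehat u$ is a fixed linear function of $U$. Choose $h\asymp p^{-1/d}$ and pad the system with an identity block. For bounded $p$, the zero output suffices. ∎

### 4.3 Covering estimates for semialgebraic sets

The coefficients of a learned system may be arbitrarily large, so we need estimates that depend only on degrees. Our one external input is Milnor's bound [14]: *the common zero set in $\mathbb R^n$ of any family of polynomials of degree at most $\ell$ has at most $\ell(2\ell-1)^{n-1}$ connected components.*

In this subsection all dimensions are at most $2N$, and $0<\epsilon\le1$. We write $\mathbb B$ for the Euclidean ball of radius $5\sqrt N$ about the origin, and $\pi_I$ for the projection onto the coordinates in $I$. Points are *$\epsilon$-separated* if their mutual $\ell^\infty$ distances exceed $\epsilon$. A set has *complexity $\ell$* if it is defined by at most $\ell$ strict polynomial inequalities of degree at most $\ell$. The constants $C$ depend only on $\ell$.

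Given a translate of the grid $\epsilon\mathbb Z^n$, an *$I$-flat* is obtained by fixing the coordinates in $I$ at grid values. We use two elementary facts.

- **(a)** A ball of radius $O(\sqrt N)$ in dimension $j\le2N$ has volume at most $C^N$. Hence it contains at most $C^N\epsilon^{-j}$ points that are $\epsilon$-separated. Likewise, at most $C^N\epsilon^{-|I|}$ of the $I$-flats touch a grid cell that meets $\mathbb B$.
- **(b)** Suppose a set $Y$ meets a closed grid cell. Take a face of least dimension that meets $Y$, allowing the cell itself, and let $\Phi$ be its flat. Then $Y$ avoids the relative boundary of this face. So its relative interior contains an entire connected component of $Y\cap\Phi$.

The first lemma is Vitushkin's estimate, with the dependence on the dimension made explicit.

**Lemma 4.3.** *Let $V$ be a $q$-dimensional smooth manifold that is the common zero set of polynomials of degree at most $\ell$. Then an $\epsilon$-separated subset of $V\cap\mathbb B$ has at most $C^N\epsilon^{-q}$ points.*

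*Proof.* If $|I|>q$, then $\pi_IV$ has measure zero. So we can choose a grid for which $V$ meets no $I$-flat with $|I|>q$. By (b), every cell meeting $V\cap\mathbb B$ has a face whose relative interior contains a component of $V\cap\Phi$, for an $I$-flat $\Phi$ with $|I|\le q$.

By (a) and Milnor's bound, there are at most $C^N\epsilon^{-q}$ such faces. Each belongs to at most $4^N$ cells, and each cell contains at most one of the separated points. ∎

The next lemma is a quantitative form of the statement that a set of dimension greater than $k+q$, fibered over $\mathbb R^q$, has a fiber of dimension greater than $k$.

**Lemma 4.4.** *Let $X\subset\mathbb B\subset\mathbb R^N\times\mathbb R^q$ have complexity $\ell$, where $q\le N$, and write $X_t=\{y:(y,t)\in X\}$. Let $0\le k<N$. Suppose that $(y^1,t^1),\dots,(y^M,t^M)\in X$ are $3\epsilon$-separated and that $M>C^N\epsilon^{-k-q}$, with $C=C(\ell)$ sufficiently large. Then*
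$$\operatorname{vol}(\pi_IX_{t^j})\ge(\epsilon/4)^N\quad\text{for some }j\text{ and some }I\text{ with }|I|>k.$$

*Proof.* Suppose not, and translate the grid $\epsilon\mathbb Z^N$ uniformly at random. For $|I|>k$, the probability that $X_{t^j}$ meets an $I$-flat is at most
$$\epsilon^{-|I|}\operatorname{vol}(\pi_IX_{t^j})\le4^{-N}.$$
There are at most $2^N$ sets $I$. Hence there is a grid for which at least $M/2$ indices $j$ have the property that $X_{t^j}$ meets no such flat.

For each of these $j$, apply (b) to $X_{t^j}$ and a cell containing $y^j$. We obtain an $I$-flat $\Phi$ with $|I|\le k$, and a component $O_j$ of $X_{t^j}\cap\Phi$ inside that cell. By (a), at most $C^N\epsilon^{-k}$ flats arise. It remains to show that each arises for at most $C^N\epsilon^{-q}$ indices.

Fix $\Phi$. Write $X=\{F_1>0,\dots,F_\ell>0\}$ and $F=F_1\cdots F_\ell$. The function $F(\cdot,t^j)$ is positive on the bounded, relatively open set $O_j$, and vanishes on its boundary. Therefore, for every sufficiently small vector $a$ parallel to $\Phi$, the function $F(y,t^j)-a\cdot y$ attains its maximum over $\overline{O_j}$ at a point $\widetilde y^j\in O_j$.

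By Sard's theorem we can choose one such $a$, valid for the finitely many $j$ concerned, that is a regular value of the tangential gradient $\nabla_\Phi F$ on $\Phi\times\mathbb R^q$. Then
$$V=\{(y,t)\in\Phi\times\mathbb R^q:\ \nabla_\Phi F(y,t)=a\}$$
is a $q$-dimensional manifold defined by polynomials of degree at most $\ell^2$. It contains the points $(\widetilde y^j,t^j)$, which lie in $\mathbb B$ and are $\epsilon$-separated. Lemma 4.3 gives the required count. ∎

Call $Y\subset\mathbb R^N$ *$(\beta,\sigma)$-thick* if $\operatorname{vol}(\pi_IY)\ge\sigma^N$ for some $I$ with $|I|\ge(1-\beta)N$. A thick set can have arbitrarily small volume. Nevertheless, it has a thick intersection with a distant translate of itself.

**Lemma 4.5.** *Given $\ell$, $\beta\in(0,1/4)$ and $\sigma>0$, there is an $\epsilon>0$, independent of $N$, with the following property. If $Y\subset\{|y|<2\sqrt N\}$ has complexity $\ell$ and is $(\beta,\sigma)$-thick, then there is a $z\in\mathbb R^N$ such that:*

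1. *$|z_i|>\epsilon$ for all but at most $3\beta N$ indices;*
2. *$Y\cap(Y-z)$ is $(3\beta,\epsilon/4)$-thick.*

*Proof.* Let $\epsilon\le1/6$, and let $W$ be a maximal $3\epsilon$-separated subset of $Y$. The cubes of side $6\epsilon$ centered at $W$ cover $Y$, so
$$|W|\ge\sigma^N(6\epsilon)^{-(1-\beta)N}.$$

Fix $y\in W$ and an index set $I$ with $|I|>3\beta N$. The points $y'\in W$ with $|y'_i-y_i|\le\epsilon$ for all $i\in I$ are $3\epsilon$-separated in the remaining coordinates. By (a) and summation over $I$, at most $C^N\epsilon^{-(1-3\beta)N}$ points $y'\in W$ give a difference $z=y'-y$ that violates the first conclusion. For small $\epsilon$, this is at most $|W|/2$.

The other pairs give at least $|W|^2/2$ points $(y,y'-y)$ in
$$X=\{(y,z):\ y\in Y,\ y+z\in Y\}\subset\mathbb B.$$
These points are $3\epsilon$-separated, and $X$ has complexity $2\ell$. If $\epsilon$ is small in terms of $\ell,\beta,\sigma$, then
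$$\tfrac12\sigma^{2N}(6\epsilon)^{-(2-2\beta)N}>C^N\epsilon^{-(2-3\beta)N}.$$
Apply Lemma 4.4 with $q=N$ and $k=(1-3\beta)N$. ∎

### 4.4 Power sums and equations of lower degree

Write $\Sigma(y)=\sum_{i=1}^Ny_i^{m+1}$.

**Theorem 4.6.** *For all $m,\ell\ge1$ there is a $\gamma>0$ with the following property. Let $1\le p\le\gamma N$, and let $R:\mathbb R^N\times\mathbb R^p\to\mathbb R^p$ be a polynomial map of degree at most $m$ in $y$ and at most $\ell$ in $U$. Suppose that $R(y,U)=0$ has a solution $U$ for every $y\in[-1,1]^N$. Then there are $y,y'\in[-1,1]^N$ and $U\in\mathbb R^p$ such that*
$$R(y,U)=R(y',U)=0,\qquad|\Sigma(y)-\Sigma(y')|\ge\gamma N.$$

*Proof.* Set $\beta=3^{-m-2}$. We will choose $\epsilon_0,\dots,\epsilon_m$ depending only on $m$ and $\ell$. Suppose that the conclusion fails for some $\gamma\le\min\{\beta/4,\epsilon_0^2\}$. We show that $\gamma$ is bounded below in terms of $m$ and $\ell$.

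**Approximate Lagrange multipliers.** Take $y^0\in[-\frac12,\frac12]^N$ and $U$ with $R(y^0,U)=0$. For $T>0$, let $y$ maximize
$$\Sigma(y)-|y-y^0|^2-T|R(y,U)|^2$$
over $[-1,1]^N$. Comparison with $y^0$ shows that every limit point $y^*$ as $T\to\infty$ satisfies
$$R(y^*,U)=0,\qquad|y^*-y^0|^2\le\Sigma(y^*)-\Sigma(y^0)<\gamma N.$$
Thus $|y-y^0|^2<\gamma N$ for some large $T$. In particular, $J=\{i:|y_i|<1\}$ has at least $(1-4\gamma)N$ elements. With $\lambda=2TR(y,U)$, stationarity in these coordinates gives
$$\sum_{i\in J}\big((m+1)y_i^m-\lambda\cdot\partial_{y_i}R(y,U)\big)^2<4\gamma N.\tag{4.9}$$

**A common multiplier.** Take a maximal $3\epsilon_0$-separated subset of the points $y$ obtained as $y^0$ varies. Since $\sqrt\gamma\le\epsilon_0$, the Euclidean balls of radius $4\epsilon_0\sqrt N$ about these points cover a cube of volume one. There are therefore at least $(C\epsilon_0)^{-N}$ of them. At least $(2C\epsilon_0)^{-N}$ share the same set $J$, which we now fix.

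Each of these finitely many points comes with a parameter $(\lambda,U)\in\mathbb R^{2p}$. Write $(\lambda,U)=T't$, with one constant $T'$ so large that all the resulting $t$ satisfy $|t|<1$. Let $X$ be the set of $(y,t)$ satisfying (4.9), $|y|^2<4N$ and $|t|^2<1$. Its complexity depends only on $m$ and $\ell$.

Since $2p\le\beta N/2$, Lemma 4.4 applies with $q=2p$ and $k=(1-\beta)N$, provided that
$$(2C\epsilon_0)^{-N}>C^N\epsilon_0^{-(1-\beta/2)N}.$$
This fixes $\epsilon_0$. We obtain a $(\beta,\epsilon_0/4)$-thick set $Y_0=X_t$ on which (4.9) holds with a single pair $(\lambda,U)$.

**A parallelepiped.** Apply Lemma 4.5 $m$ times. This gives vectors $z^1,\dots,z^m$ and sets
$$Y_k=Y_{k-1}\cap(Y_{k-1}-z^k),\qquad1\le k\le m.$$
Here $Y_k$ is $(3^k\beta,\epsilon_k/4)$-thick, and $|z_i^k|>\epsilon_k$ for all but $3^k\beta N$ indices. The complexity at most doubles at each step, so the $\epsilon_k$ depend only on $m$ and $\ell$. Since
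$$4\gamma+\sum_{k=1}^m3^k\beta<\tfrac12,$$
at least $N/2$ indices $i\in J$ satisfy $|z_i^k|>\epsilon_k$ for every $k$.

Pick $y\in Y_m$. All $2^m$ points $y+\sum_{k\in I}z^k$, with $I\subset\{1,\dots,m\}$, lie in $Y_0$. Take the alternating sum, over these points, of the vector whose squared norm appears in (4.9). The terms $\lambda\cdot\partial_{y_i}R$ have degree at most $m-1$ and cancel exactly. The terms $(m+1)y_i^m$ leave $\pm(m+1)!\,z_i^1\cdots z_i^m$. The triangle inequality gives
$$(m+1)!\,\epsilon_1\cdots\epsilon_m\sqrt{N/2}\le2^{m+1}\sqrt{\gamma N}.$$
This is the required lower bound on $\gamma$. ∎

### 4.5 Conductivities with dilute inclusions

We now find the power sum inside the solution of (2.1). Fix a nonzero $f\in C(\overline\Omega)$, on which constants may depend. In this subsection $s=0$ is also allowed.

Let $P$ now be the orthogonal projection of $L^2(\Omega;\mathbb R^d)$ onto $\nabla H^1_g$. Put $u_0=G_1f$ and $v=\nabla u_0$. For $\theta=1+\delta$ with $\|\delta\|_\infty\le1/2$, the gradient $g=\nabla G_\theta f$ satisfies
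$$g+P\delta g=v,\qquad g=\sum_{k\ge0}(-P\delta)^kv.\tag{4.10}$$

By interior regularity, $u_0\in C^1(\Omega)\cap H^2_{\rm loc}(\Omega)$. It is not constant, so there are a cube $\Omega_0\Subset\Omega$ and a unit vector $e$ such that $v\cdot e\gtrsim1$ and $|v|\lesssim1$ on $\Omega_0$. Choose $\chi_0\in C_c^\infty(\Omega)$ equal to one on $\Omega_0$, and set
$$\psi=-\Delta(\chi_0u_0)\in L^2(\Omega).$$

Divide $\Omega_0$ into $N$ equal cubes $Q_i$, with side $r$ and centers $x_i$. Let $B_i$ be the ball about $x_i$ of radius $\rho=\nu r$, where $0<\nu\le1/8$. Fix a nonzero smooth function $0\le\phi\le1$ supported in the unit ball. Fix also a smooth $\zeta$ supported in the ball of radius two, such that $\|\nabla\zeta\|=1$ and $\nabla\zeta$ is a constant positive multiple of $e$ on the unit ball. Define
$$\phi_i(x)=\phi\Big(\frac{x-x_i}\rho\Big),\qquad\zeta_i(x)=\rho^{1-d/2}\zeta\Big(\frac{x-x_i}\rho\Big).$$
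The fields $\nabla\zeta_i$ are orthonormal and lie in the range of $P$. Moreover,
$$b_i:=(\phi_iv,\nabla\zeta_i)\gtrsim\rho^{d/2}.\tag{4.11}$$

For weights $a_i\in(0,1]$ and $y\in[-1,1]^N$, set
$$\theta_y=1+\alpha\varphi_y,\qquad\varphi_y=\sum_ia_iy_i\phi_i,\qquad\alpha=\alpha_0\rho^s.\tag{4.12}$$
We have $|\varphi_y|\le1$ and $|\nabla\varphi_y|\lesssim1/\rho$. Thus $\theta_y\in\mathcal T$ whenever $\alpha_0\le1/2$ is sufficiently small, independently of $N$ and $\nu$.

**Lemma 4.7.** *There are weights $a_i$ and a polynomial $J_m$ of degree at most $m$ such that, on $[-1,1]^N$,*
$$\big|(\psi,G_{\theta_y}f)-J_m(y)-\kappa(-\alpha)^{m+1}\rho^d\,\Sigma(y)\big|\le C(\nu^{d/2}+\alpha_0)\,\alpha^{m+1}\rho^dN.\tag{4.13}$$
*The constants $\kappa>0$ and $C$ do not depend on $N$, $\nu$ or $\alpha_0$.*

*Proof.* The field $\nabla(\chi_0u_0)$ lies in the range of $P$ and equals $v$ on $\Omega_0$. Hence (4.10) gives
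$$(\psi,G_{\theta_y}f)=(\psi,u_0)+\sum_{k\ge1}(-\alpha)^kj_k(y),\qquad j_k(y)=\big(v,\varphi_y(P\varphi_y)^{k-1}v\big).$$
With $B=\bigcup_iB_i$, we have $|j_k|\le\|1_Bv\|^2\lesssim N\rho^d$. The terms of order at most $m$ form $J_m$. Those of order at least $m+2$ are bounded by the right side of (4.13). It remains to examine $j_{m+1}$.

Let $P_0=\sum_i1_{B_i}P1_{B_i}$, and take $F=\sum_iF_i$ with $F_i$ supported in $B_i$. The components of $P(F-F_i)$ are harmonic in $Q_i$. The mean value property gives
$$\|P(F-F_i)\|^2_{L^2(B_i)}\lesssim\nu^d\big(\|PF\|^2_{L^2(Q_i)}+\|F_i\|^2\big).$$
Summing over $i$ yields $\|1_BP1_B-P_0\|\lesssim\nu^{d/2}$. We may therefore replace the $m$ factors $P$ in $j_{m+1}$ by $P_0$, one at a time, to obtain
$$j_{m+1}(y)=\sum_i(a_iy_i)^{m+1}\mu_{i,m+1}+O(\nu^{d/2}N\rho^d),\qquad\mu_{i,k}=\big(v,(P\phi_iP)^kv\big).$$

The operator $P\phi_iP$ is nonnegative, so $\mu_{i,k}$ is log-convex in $k$. Also $\mu_{i,1}\lesssim\rho^d$, while $\mu_{i,2}=\|P\phi_iv\|^2\ge b_i^2\gtrsim\rho^d$. Consequently
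$$\mu_{i,m+1}\ge\mu_{i,2}\,(\mu_{i,2}/\mu_{i,1})^{m-1}\ge\kappa\rho^d.$$
Choose $a_i\in(0,1]$ so that $a_i^{m+1}\mu_{i,m+1}=\kappa\rho^d$. ∎

**Theorem 4.8 (order barrier).** *Let $0\le s\le1$. Let $R(\theta,U)\in\mathbb R^p$ be a polynomial of degree at most $\ell$ in $U\in\mathbb R^p$, whose coefficients are polynomials of degree at most $m$ in $\theta$. Suppose that $R(\theta,U)=0$ is solvable for every $\theta\in\mathcal T$. Then there are $\theta,\theta'\in\mathcal T$ that share a solution $U$ and satisfy*
$$|(\psi,G_\theta f-G_{\theta'}f)|\ge c\,p^{-(m+1)s/d}.$$
*The constant $c>0$ depends only on $m,\ell,d,f$ and $\mathcal T$.*

*Proof.* Take $\gamma$ from Theorem 4.6. Fix $\nu$ and $\alpha_0$ so that $C(\nu^{d/2}+\alpha_0)\le\kappa\gamma/4$ in (4.13). Let $N$ be the least $d$-th power with $\gamma N\ge p+1$.

To the system $R(\theta_y,U)=0$, append an unknown $U_0$ and the equation $U_0=J_m(y)$. Since $\theta_y$ is affine in $y$, Theorem 4.6 applies. It gives $y,y'$ with a common solution $U$, with $J_m(y)=J_m(y')$, and with $|\Sigma(y)-\Sigma(y')|\ge\gamma N$. By (4.13),
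$$|(\psi,G_{\theta_y}f-G_{\theta_{y'}}f)|\ge\tfrac12\kappa\gamma\,\alpha^{m+1}\rho^dN.$$
Finally, $\rho^dN=\nu^d|\Omega_0|$ and $\alpha\asymp p^{-s/d}$. ∎

The same inclusions give the limit imposed by the trunk.

**Lemma 4.9.** *Every subspace $V^\tau\subset L^2(\Omega)$ of dimension at most $p$ satisfies*
$$\sup_{\theta\in\mathcal T}\operatorname{dist}(G_\theta f,V^\tau)\gtrsim p^{-(1+s)/d}.$$

*Proof.* In (4.12), take $\nu=1/8$ and $a_i=1$, and let $N$ be the least $d$-th power with $N\ge2(p+1)$. Define $\Lambda u=\big((u,-\Delta\zeta_i)\big)_{i\le N}$. The supports of the $\zeta_i$ are disjoint, so $|\Lambda u|\lesssim\rho^{-1}\|u\|$. By (4.10),
$$\big(\Lambda(G_{\theta_y}f-u_0)\big)_i=-\alpha y_ib_i-\alpha\big(\varphi_y(g-v),\nabla\zeta_i\big).$$
By Bessel's inequality and $\|g-v\|\lesssim\alpha$, the last terms form a vector of norm $O(\alpha^2)$.

The space $W=\Lambda(V^\tau+\mathbb Ru_0)$ has dimension at most $N/2$. For independent uniform signs $y_i$, (4.11) gives
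$$\mathbb E\operatorname{dist}\big((y_ib_i)_i,W\big)^2=\sum_ib_i^2\operatorname{dist}(e_i,W)^2\gtrsim\rho^dN\gtrsim1.$$
If $\alpha_0$ is small, some choice of signs therefore gives $\operatorname{dist}(G_{\theta_y}f,V^\tau)\gtrsim\rho\alpha\asymp p^{-(1+s)/d}$. ∎

### 4.6 Optimal error

The preceding estimates determine the order for every degree.

**Theorem 4.10.** *Let $d\ge1$, $0<s\le1$ and $m\ge1$. Then, for all $p\ge1$,*
$$\mathcal E_m(p)\asymp p^{-\min\{(m+1)s,\,1+s\}/d},\qquad\mathcal E_\infty(p)\asymp p^{-(1+s)/d}.$$
*For each nonzero $f\in C(\overline\Omega)$, the lower bounds hold for $\sup_\theta\|G_\theta f-\widehat G_\theta f\|$, with constants depending on $f$, even if the network is designed for that source alone.*

*Proof.* The upper bounds are Lemma 4.1 and Theorem 4.2. Lemma 4.9, applied to the span of the trunk, gives the lower bound $p^{-(1+s)/d}$ for every network.

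For a network of degree $m$, apply Theorem 4.8 to $R(\theta,U)=K(\theta)U-Af$. The two resulting conductivities have the same network output. One of their errors is therefore at least $c\,p^{-(m+1)s/d}/(2\|\psi\|)$. ∎

**Corollary 4.11.** *Networks of degree $m$ attain the order of the unconstrained VarMiON if and only if $m\ge1/s$.*

We add three remarks.

- For $m=1$ the order is $p^{-2s/d}$. Thus learning the trunk, the load map and $p^2$ arbitrary affine functionals of $\theta$ cannot improve the order of the Galerkin method.
- For $s<1$, an order-optimal branch cannot, for large $p$, be the inverse of a stiffness matrix such as (2.2). An affine system needs of the order of $p^{(1+s)/(2s)}$ unknowns to match it.
- At $s=1/3$, degrees $1$, $2$ and $3$ give orders $2/3$, $1$ and $4/3$ in $h=p^{-1/d}$. The last is optimal for every branch.

## 5 Extension to nonlinear schemes

Theorem 4.8 does not use the form (3.1), so it also limits other architectures.

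**Corollary 5.1.** *Let $0\le s\le1$, and fix a nonzero $f\in C(\overline\Omega)$. Each of the following approximations has worst-case $L^2$ error at least $c\,n^{-(m+1)s/d}$ over $\mathcal T$, where $c>0$ depends only on $m,d,f$ and $\mathcal T$.*

1. *$\widehat u=\Psi(F_1(\theta),\dots,F_n(\theta))$, where the $F_i$ are polynomials of degree at most $m$ and $\Psi:\mathbb R^n\to L^2(\Omega)$ is any map.*
2. *$\widehat u=\tau(\theta)^\top K(\theta)^{-1}b(\theta)$ with $n$ unknowns, where $\tau$, $K$ and $b$ are all polynomials of degree at most $m$.*

*Proof.* In the first case, apply Theorem 4.8 to the equations $U_i=F_i(\theta)$. In the second, apply it to $K(\theta)U=b(\theta)$ together with $U'_i=(\psi,\tau_i(\theta))$. In both cases, conductivities with a common solution have the same value of $(\psi,\widehat u)$. ∎

Sensor values are linear in $\theta$. By the first case, a VarMiON with fixed sensors needs at least a constant times $p^{(1+s)/(2s)}$ of them to attain the optimal worst-case order, however large its branch is. A branch that receives only $O(p)$ weighted averages of $\theta$, or a Galerkin matrix with $O(p)$ nonzero entries, cannot do better than $p^{-2s/d}$. This applies to the neural Green's operators of [12] that use such inputs.

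The second case covers Galerkin methods whose basis functions have degree $k$ in $\theta$, such as those built from a truncated corrector series. Their stiffness matrices have degree $2k+1$, so their error is at least $c\,n^{-(2k+2)s/d}$.

Finally, for $s=0$ the lower bound does not decay with $n$. No scheme of fixed degree converges uniformly over all continuous conductivities with values in $[\theta_-,\theta_+]$.

## 6 Conclusions

We have determined how the accuracy of a VarMiON depends on the degree of its stiffness matrix as a function of the conductivity. For Lipschitz conductivities, an affine stiffness matrix already gives the optimal order. For rougher ones, the nonlinear branch provides an algebraic gain that no affine system can reproduce, and each additional degree recovers one factor $p^{-s/d}$ of it until the optimal order is reached.

These are worst-case approximation results. They do not address training, and they do not predict the error for a particular distribution of smooth inputs. The constant in Theorem 4.6 also deteriorates rapidly with $m$. Its true dependence on $m$ would help determine how fast the degree must grow to reach a given accuracy for conductivities that are only bounded. Another open question is whether the order in Theorem 4.2 can be attained for $m\ge2$ with a symmetric positive definite matrix $K(\theta)$.
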